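\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Ex}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\EE}{\mathcal E}
\newcommand{\BB}{\mathcal B}
\newcommand{\FF}{\mathcal F}
\newcommand{\TT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Basins of mixed memories]{Basins of attraction of mixed memories in Hopfield networks at low load}
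\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60G50, 60G70, 82C32, 68T07}
\keywords{Hopfield model, dense Hopfield model, spurious states, basins of attraction, retrieval dynamics.}

\begin{abstract}
A Hopfield network of fixed degree $p$ that stores $M$ random patterns on $N$ neurons also stores mixtures of these patterns. We ask how much of the configuration space these mixed memories attract, when $M\to\infty$ and $N$ is at least a fixed power of $M$.

The answer depends on both the degree and the update schedule. For dense networks ($p\geq3$) with parallel updates and $N\geq M^4$, every type of mixed memory attracts a fraction of all configurations that stays bounded away from zero. For random sequential updates and $N\geq M^{30}$, the probability that a uniformly random configuration is not led to a pattern is asymptotic to $c_2(\ln M)^4M^{-2}$ in the classical network ($p=2$), and to the much larger $c_p(\ln M)^pM^{-(p-2)/(p-1)}$ in dense networks. In both sequential cases almost every failure ends in a symmetric mixture of three patterns. These statements hold in probability with respect to the patterns.
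\end{abstract}

\maketitle

\section{Introduction}

\subsection{Hopfield networks and their basins}

Let $\xi^1,\dots,\xi^M$ be independent uniform elements of $\Sigma_N=\{-1,1\}^N$, the \emph{patterns}, and write $\xi_i=(\xi_i^\mu)_{\mu\leq M}$. A configuration $\sigma\in\Sigma_N$ has overlap vector and energy
\[
m(\sigma)=\frac1N\sum_{i=1}^N\sigma_i\xi_i\in\R^M,\qquad E_{N,M}(\sigma)=-\sum_{\mu=1}^MF(m_\mu(\sigma)),\qquad F(y)=\frac{y^p}{p}.
\]
The degree $p=2$ gives the classical model \cite{Ho}, and integers $p\geq3$ give the dense models \cite{KH}. Throughout, $p$ is fixed and $q=p-1$. With $m^{(i)}=m(\sigma)-\sigma_i\xi_i/N$, let $T_i(\sigma)$ be the sign of
\begin{equation}\label{rules}
\sum_\mu\xi_i^\mu F'\bigl(m^{(i)}_\mu\bigr)\qquad\text{or of}\qquad
\sum_\mu\Bigl[F\bigl(m^{(i)}_\mu+\xi_i^\mu/N\bigr)-F\bigl(m^{(i)}_\mu-\xi_i^\mu/N\bigr)\Bigr],
\end{equation}
with $T_i(\sigma)=\sigma_i$ if the sum vanishes. Our results hold for either rule. The \emph{parallel dynamics} is $\sigma(k+1)=T(\sigma(k))$. At each step, the \emph{sequential dynamics} picks a fresh uniform index $i$ and replaces $\sigma_i$ by $T_i(\sigma)$. A trajectory is \emph{absorbed} at a configuration if it equals it from some time on.

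The patterns are not the only fixed points. Mixtures of patterns were found by Amit, Gutfreund and Sompolinsky \cite{AGS}, and Bruck and Roychowdhury \cite{BR} proved that spurious fixed points can be exponentially numerous in $M$. Gayrard \cite{Ga} constructed a large explicit family of such \emph{mixed memories} for classical and dense models alike, and conjectured that it is complete. Her motivation is that they far outnumber the patterns and compete with them during retrieval.

The outcome of this competition depends on the volume of the basins, about which less is known. The convergence theorems of Koml\'os and Paturi \cite{KP} and Burshtein \cite{Bu} concern starting points with a macroscopic overlap with a pattern, and these form an exponentially small part of $\Sigma_N$. For fixed $M$, the overlaps follow a deterministic flow \cite{CR}, which Viana and Coolen \cite{VC} iterated numerically to measure the basins of the classical model with up to $18$ patterns. For exponential models, Lucibello and M\'ezard \cite{LM} estimate the size of basins from the energy rather than from trajectories. Here we follow the trajectory of a uniformly random configuration until it is absorbed.

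\subsection{Main results}

Powers of vectors are taken coordinatewise. The letter $x$ denotes a uniform vector of signs, and $\Ex$ the average over $x$.

\begin{definition}
A \emph{type} is a vector $\hat m=(\hat m_1,\dots,\hat m_n)$ with $\hat m_1\geq\dots\geq\hat m_n>0$ such that $\hat m^q\cdot x\neq0$ for all $x\in\{-1,1\}^n$ and
\[
\hat m=\Ex\bigl[x\,\sign(\hat m^q\cdot x)\bigr].
\]
We put $\xi_i(\hat m)=\sign(\sum_{j\leq n}\hat m_j^q\xi_i^j)$. A \emph{mixed memory of type $\hat m$} is a configuration obtained in this way after relabelling the patterns and, if $p$ is even, changing their signs.
\end{definition}

The type $(1)$ gives the patterns, and $(\frac12,\frac12,\frac12)$ gives the coordinatewise majority of three patterns. The mixture coefficients constructed in \cite{Ga} are types. For $p\geq3$, every composition of an odd integer into even parts followed by one odd part yields one \cite[Sections 2.2 and 6.2]{Ga}. We neither assume nor decide that there are no others.

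\subsubsection{Parallel dynamics}

Let $v(\hat m)$ be the fraction of $\Sigma_N$ from which the parallel dynamics is absorbed at some mixed memory of type $\hat m$. It is a function of the patterns.

\begin{theorem}[Every type has a macroscopic basin]\label{thm:par}
Let $p\geq3$. For every type $\hat m$ there is $c(\hat m,p)>0$ such that, if $M\to\infty$ and $N\geq M^4$,
\[
\P\bigl(v(\hat m)\geq c(\hat m,p)\bigr)\longrightarrow1.
\]
\end{theorem}

In particular, the fraction of $\Sigma_N$ attracted by the patterns stays away from both $0$ and $1$, however large $N$ is compared with $M$. The reason is that each of the early steps raises the overlap vector to the power $q$, up to normalisation. This amounts to cooling a random energy model \cite{De} by a factor $q$ per step, so that the dynamics jumps over the freezing point. The weights that appear there are those described by Ruelle \cite{Ru}. Let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of unit rate on $(0,\infty)$.

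\begin{theorem}[Condensation]\label{thm:pd}
Let $p\geq3$, $M\to\infty$ and $N\geq M^4$. Let $K=K(M)$ be integers such that $q^K/(2\ln M)\to\beta\in(\frac1{2q},\frac12]$. Run the parallel dynamics from a uniform configuration independent of the patterns. Then the decreasing rearrangement of $(|m_\mu(\sigma(K))|)_\mu$, divided by its first entry and padded with zeros, converges in law in the $2q$-norm to $((\Gamma_1/\Gamma_j)^\beta)_{j\geq1}$.
\end{theorem}

\subsubsection{Sequential dynamics}

Start from a uniform $\sigma(0)$. If $p$ is even, change the signs of the patterns so that their overlaps with $\sigma(0)$ are non-negative. Rank the patterns by decreasing overlap with $\sigma(0)$, breaking ties by index. Conditionally on the patterns, let $v_{\rm fail}$ be the probability that the sequential dynamics is not absorbed at the first pattern in this ranking. Let $v_3$ be the conditional probability that it is absorbed at the majority of the first three. Set
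\[
\lambda_2(M)=\frac{(\ln M)^4}{M^2},\qquad \lambda_p(M)=\frac{(\ln M)^p}{M^{(p-2)/(p-1)}}\quad(p\geq3).
\]

\begin{theorem}[Total spurious volume]\label{thm:seq}
For every $p\geq2$ there is $c_p\in(0,\infty)$ such that, if $M\to\infty$ and $N\geq M^{30}$,
\[
\frac{v_{\rm fail}}{\lambda_p(M)}\longrightarrow c_p\qquad\text{and}\qquad\frac{v_3}{\lambda_p(M)}\longrightarrow c_p
\]
in $L^1(\P)$, and hence in probability.
\end{theorem}

Thus $c_p\lambda_p(M)$ is also, asymptotically, the probability of not reaching any pattern. All spurious states other than the mixtures of three patterns, whether or not they are among those of \cite{Ga}, together attract a negligible part of this volume. Moreover, at these loads a dense network fails more often than the classical one, by a factor exceeding $M$. Up to an explicit factor, $c_p$ is the area of a plane region defined by a flow in $\R^3$; see \eqref{cp}.

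That the largest initial overlap should usually win is familiar from smooth iterations in independent component analysis and tensor decomposition \cite{HO,An}. Our theorems concern the exceptions created by the sign nonlinearity. The main difficulty is that the drift of the overlaps depends on their arithmetic structure. As in \cite{RV,KS}, we detect this structure through a characteristic function, but we have to control it along the whole trajectory.

\begin{remark}
The exponents $4$ and $30$ are not optimised. Both assumptions cover the limit $N\to\infty$ followed by $M\to\infty$. We make no claim about higher loads, exponential activation functions, or the parallel dynamics with $p=2$.
\end{remark}

Section \ref{S2} collects Fourier estimates and facts on Gaussian extremes. Section \ref{S3} reduces both dynamics to deterministic problems with a Gaussian initial condition. Theorems \ref{thm:par} and \ref{thm:pd} are proved in Section \ref{S4}. Section \ref{S5} studies the three-dimensional flow, and Section \ref{S6} proves Theorem \ref{thm:seq}.

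\section{Preparatory tools}\label{S2}

We write $\ell=\ln M$, $|\cdot|_r$ for the $r$-norm, and $|\cdot|=|\cdot|_2$. Positive constants $c,C$ may depend on $p$, and on the type when one has been fixed. The integer $M$ is always large. We set $\delta=M^{-0.9}$ for the parallel dynamics and $\delta=M^{-5}$ for the sequential one.

\subsection{Fourier estimates}

For $w\in\R^M\setminus\{0\}$, consider the functions $f:\{-1,1\}^M\to[-1,1]$ that equal $\sign(w\cdot x)$ whenever $|w\cdot x|>\delta|w|$. Let $\GG(w)$ be the set of vectors within distance $\delta$ of $\Ex[xf(x)]$ for some such $f$. It depends only on the direction of $w$. Put
\[
\phi(t)=\prod_\mu\cos(tw_\mu),\qquad\Phi(t)=\Ex[x\sin(t\,w\cdot x)],\qquad D(t)=\sum_\mu\sin^2(tw_\mu).
\]
Then $\Phi_\mu(t)=\sin(tw_\mu)\prod_{j\neq\mu}\cos(tw_j)$. Hence $|\phi|\leq e^{-D/2}$ and $|\Phi|^2\leq De^{1-D}\leq2e^{-D/2}$. Both $|\cos y|$ and $e^{-y^2/2}$ are at most $e^{-(\sin^2y)/2}$, so telescoping gives, for every set $I$ of indices,
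\begin{equation}\label{prod}
\Bigl|\prod_{j\in I}\cos(tw_j)-e^{-\frac{t^2}2\sum_Iw_j^2}\Bigr|\leq Ct^4\sum_{j\in I}w_j^4\;e^{-\frac12\sum_I\sin^2(tw_j)}.
\end{equation}

\begin{lemma}\label{lem:F}
If $L\geq2L_0>0$, $\delta|w|L\leq1$ and $g\in\GG(w)$, then
\[
\Bigl|g-\frac2\pi\int_0^{L_0}\Phi(t)\frac{dt}t\Bigr|\leq\delta+C\sqrt{\ln(2+L|w|)}\,\Bigl(\frac1L\int_0^{L_0}e^{-D/4}dt+\int_{L_0}^Le^{-D/4}\frac{dt}t\Bigr).
\]
\end{lemma}

\begin{corollary}\label{cor:F}
Let $|w|=1$, $\kappa=|w|_3^3$, $1/\kappa\leq L\leq1/\delta$ and $g\in\GG(w)$. For all $2\leq r\leq\infty$,
\[
\bigl|g-\sqrt{2/\pi}\,w\bigr|_r\leq C|w|_\infty^2|w|_r+C\sqrt{\ln(2L)}\,\Bigl(\frac1L+\int_{1/(2\kappa)}^Le^{-D/4}\frac{dt}t\Bigr).
\]
If $L=1/\kappa$, the last term is at most $C\kappa\sqrt{\ln(2/\kappa)}$.
\end{corollary}

\begin{proof}[Proof of Lemma \ref{lem:F}]
Fix a smooth even $\chi:\R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Let $f_L(y)=\frac2\pi\int_0^\infty\chi(t/L)\sin(ty)\,dt/t$. Then $f_L(y)=f_1(Ly)$, the function $f_1$ is odd, and $f_1'$ is a Schwartz function of integral $2$. So the remainder $f_*(x)=f(x)-f_L(w\cdot x)$ satisfies $|f_*|\leq C/(1+L^2(w\cdot x)^2)$.

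By Esseen's inequality \cite{Es}, $w\cdot x$ lies in any given interval of length $1/L$ with probability at most $CL^{-1}\int_0^L|\phi|$. Hence $\Ex|f_*|\leq C\pi_0$, where $\pi_0=L^{-1}\int_0^Le^{-D/4}\geq c/(1+L|w|)$. For a unit vector $v$ and $y\geq1$, Hoeffding's inequality gives
\[
|\Ex[(v\cdot x)f_*]|\leq y\,\Ex|f_*|+C\,\Ex(|v\cdot x|-y)_+\leq Cy\pi_0+Ce^{-y^2/2}.
\]
With $y^2=2\ln(2+L|w|)$ this is at most $Cy\pi_0$. It remains to write $\Ex[xf_L(w\cdot x)]=\frac2\pi\int_0^L\chi(t/L)\Phi(t)\,dt/t$ and to use the bound on $|\Phi|$ over $[L_0,L]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:F}]
Since $\sin^2y\geq y^2-|y|^3/2$, we have $D(t)\geq t^2/2$ for $t\leq1/\kappa$. In this range, \eqref{prod} gives
\[
|\Phi_\mu(t)/t-w_\mu e^{-t^2/2}|\leq C|w_\mu|\,|w|_\infty^2(t^2+t^4)e^{-t^2/4}.
\]
Apply the lemma with $L_0=1/(2\kappa)$, and note that $\int_{L_0}^\infty e^{-t^2/2}dt\leq C\kappa^2\leq C|w|_\infty^2$.
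\end{proof}

\subsection{Gaussian extremes}\label{S2.2}

Let $G_1\geq\dots\geq G_M$ be the order statistics of $M$ independent standard Gaussians, or of their absolute values. Let $e^{-h}$ be the tail function of one variable. Then $y\leq h'(y)\leq y+1$ for $y\geq0$. We can realise the order statistics by $e^{-h(G_j)}=\Gamma_j/\Gamma_{M+1}$. With this choice, $G_j^2/(2\ell)\to1$ almost surely for each fixed $j$, and
\begin{equation}\label{Ej}
E_j:=h(G_1)-h(G_j)=\ln(\Gamma_j/\Gamma_1).
\end{equation}
The variables $h(G_j)$ are exponential order statistics. By lack of memory, $\P(E_{j+1}\leq y)\leq y^j$. For the same reason, $(E_2,E_3)$ is independent of $G_3$ and has density $2e^{y-2y'}\leq2$ on the wedge $\mathcal W=\{0<y<y'\}$.

\section{Reduction to a deterministic dynamics}\label{S3}

\subsection{The regular event}

We run the sequential dynamics with independent rate-one Poisson clocks at the neurons, which does not change where it is absorbed. We write the clock time as $\ln(1+\tau)$. Given a vector $G\in\R^M$, put
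\[
X(\tau)=N^{-1/2}G+\int_0^\tau m(T\sigma)\,d\tau'.
\]
Let $\Omega$ be the event that the following hold, where (R3) is only required for the sequential dynamics.
\begin{itemize}
\item[(R1)] $|\sqrt N\,m(\sigma(0))-G|_\infty\leq N^{-1/2}(\ln N)^2$.
\item[(R2)] For every intersection of two half-spaces of $\R^M$, the proportion of the $\xi_i$ that lie in it is within $C\sqrt{M\ln N/N}$ of the probability that $x$ does.
\item[(R3)] Up to clock time $N$, $|(1+\tau)m(\sigma)-X|_\infty\leq2N^{-1/4}(\ln N)(\tau+N^{-1/2})$. Every clock rings between clock times $N/2$ and $N$.
\end{itemize}

\begin{lemma}\label{lem:reg}
Fix $J$, and consider $J$ independent runs from uniform starts, with the same patterns. They can be coupled with $J$ independent standard Gaussian vectors so that, with probability $1-O(1/N)$, $\Omega$ holds for each run and its vector.
\end{lemma}

\begin{proof}
As in \cite[Section 4]{Ga}, partition the neurons into classes, here according to the vector $\varsigma\in\{-1,1\}^J$ of their initial values. Given the classes, the sums $S_\varsigma^\mu$ of $\xi^\mu$ over them are independent. Tusn\'ady's inequality \cite{CP} couples them with independent standard Gaussians so that $|S^\mu_\varsigma-\sqrt{n_\varsigma}Z^\mu_\varsigma|\leq C(1+(Z^\mu_\varsigma)^2)$, where $n_\varsigma$ is the size of the class. With probability $1-O(1/N)$, all $n_\varsigma=2^{-J}N+O(\sqrt{N\ln N})$ and all $Z^\mu_\varsigma=O(\sqrt{\ln N})$. The vectors $2^{-J/2}\sum_\varsigma\varsigma_jZ_\varsigma$, $j\leq J$, are independent standard Gaussians, and they satisfy (R1).

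Property (R2) is the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL}, since these sets cut at most $(N+1)^{2M+2}$ subsets out of $N$ points.

For (R3), note that $(1+\tau)m_\mu(\sigma)-X_\mu$ is a martingale. If $\tau_*\geq N^{-1/2}$, its jumps up to $\tau_*$ are at most $2(1+\tau_*)/N\leq4\tau_*N^{-1/2}$. Its predictable quadratic variation is at most $4\tau_*(1+\tau_*)/N\leq8\tau_*^2N^{-1/2}$. By Freedman's inequality \cite{Fr}, it moves by more than $\frac12\tau_*N^{-1/4}\ln N$ before $\tau_*$ with probability at most $2e^{-c(\ln N)^2}$. Sum over $\mu$ and over $\tau_*=2^iN^{-1/2}$, $0\leq i\leq2N$, and bound the initial value by (R1). The condition on the clocks fails with probability at most $Ne^{-N/2}$.
\end{proof}

We say that a set $S\subset\R^M$ \emph{forces} an outcome if the outcome occurs on $\Omega\cap\{G\in S\}$. Let $v$ be the conditional probability of that outcome given the patterns. By Lemma \ref{lem:reg}, for fixed $J$,
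\begin{equation}\label{replica}
\E(1-v)^J\leq\P(G\notin S)^J+O(1/N).
\end{equation}
The dynamics and $\Omega$ are invariant under relabelling of the patterns and, for even $p$, under changes of their signs. We use this freely.

Say that $X\neq0$ \emph{represents} $\sigma$ if, for some $\lambda>0$,
\[
|\lambda m(\sigma)-X|_\infty+2\lambda/N\leq\delta|X|_\infty/(q2^qM).
\]
In the parallel case, on $\Omega$, the vector $G$ represents $\sigma(0)$ if $|G|_\infty\geq1$, and $m(\sigma)$ represents $\sigma$ if $|m(\sigma)|_\infty\geq1/M$. In the sequential case, by (R3) and $N\geq M^{30}$, $X(\tau)$ represents the current state at any clock time up to $N$ at which
\begin{equation}\label{adm}
|X(\tau)|_\infty\geq(\tau+N^{-1/2})/M.
\end{equation}

\begin{lemma}\label{lem:step}
Assume (R2), and let $X$ represent $\sigma$. Then $T_i(\sigma)=\sign(\xi_i\cdot X^q)$ whenever $|\xi_i\cdot X^q|>\delta|X^q|$, and $m(T\sigma)\in\GG(X^q)$.
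\end{lemma}

\begin{proof}
Each sum in \eqref{rules} is a positive multiple of $\xi_i\cdot y^q$ for some $y$ with $|y-m(\sigma)|_\infty\leq2/N$. As $|(\lambda y)^q-X^q|_1\leq\delta|X|_\infty^q$, the first claim follows. Put $w=X^q$. For a unit vector $v$, the first claim bounds $v\cdot m(T\sigma)$ above by the average, over $x=\xi_1,\dots,\xi_N$, of
\[
(v\cdot x)\sign(w\cdot x)\1_{|w\cdot x|>\delta|w|}+|v\cdot x|\1_{|w\cdot x|\leq\delta|w|}.
\]
The $\Ex$-average of this function is the support function, at $v$, of the convex set of the vectors $\Ex[xf]$ used to define $\GG(w)$. Write $(\pm v\cdot x)_+=\int_0^{\sqrt M}\1_{\pm v\cdot x>y}\,dy$. By (R2), the two averages differ by at most $CM\sqrt{\ln N/N}\leq\delta$, which proves the second claim.
\end{proof}

\subsection{Capture}

For a type $\hat m$, padded with zeros, define the cone
\[
\KK(\alpha)=\{\lambda v:\ \lambda>0,\ |v-\hat m|_{2q}\leq\alpha\}.
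\]

\begin{lemma}\label{lem:cap}
There are $\alpha_0=\alpha_0(\hat m,p)>0$ and $Q=Q(p)\geq1$ such that the following hold on $\Omega$.
\begin{itemize}
\item[(i)] A parallel trajectory that reaches a state with $m\in\KK(\alpha_0)$ and $|m|_\infty\geq1/M$ is absorbed at $\xi(\hat m)$.
\item[(ii)] For the sequential dynamics, let $\tau_1\leq e^{N/4}$ and $X_1(\tau_1)>(\tau_1+N^{-1/2})/M$. If $X(\tau_1)\in\KK(\alpha_0)$, the trajectory is absorbed at $\xi(\hat m)$.
\item[(iii)] For $\tau_1$ as in (ii), the trajectory is absorbed at $\xi^1$ if $w=X(\tau_1)^q$ satisfies
\begin{equation}\label{dict}
(1-M^{-1})w_1-|w_2|-Q\,|(w_j)_{j\geq3}|>0.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $g_0=\min_x|\hat m^q\cdot x|>0$. If $|v-\hat m|_{2q}\leq2\alpha\leq1$, then $|v^q-\hat m^q|\leq C\alpha$ by H\"older's inequality. So $|(v^q-\hat m^q)\cdot x|<g_0/2$ outside a set of probability $2e^{-c/\alpha^2}$. By Bessel's inequality, if $\alpha_0$ is small,
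\begin{equation}\label{contract}
X\in\KK(2\alpha),\quad g\in\GG(X^q),\quad 8\delta\leq\alpha\leq\alpha_0\quad\Longrightarrow\quad|g-\hat m|\leq\alpha/4.
\end{equation}
Since $\sqrt M\delta\to0$, Lemma \ref{lem:step} also shows that $T\sigma=\xi(\hat m)$ whenever a point of $\KK(8\delta)$ represents $\sigma$. Iterating \eqref{contract} proves (i).

For (ii), suppose $X(\tau_1)=\lambda v$ with $|v-\hat m|_{2q}\leq\alpha$. As long as $X\in\KK(2\alpha)$ and \eqref{adm} holds, \eqref{contract} gives $dX_1/d\tau\geq\hat m_1/2$ and
\[
|X(\tau)-(\lambda+\tau-\tau_1)\hat m|_{2q}\leq\lambda\alpha+(\tau-\tau_1)\alpha/4.
\]
So both conditions persist, $X$ stays in $\KK(\alpha)$, and $X\in\KK(\alpha/2)$ once $\tau-\tau_1\geq2\lambda$. This takes a bounded clock time, because $\lambda\leq CX_1(\tau_1)\leq C'(1+\tau_1)$. After $O(\ell)$ such halvings, $X$ stays in $\KK(8\delta)$. Hence $T\sigma=\xi(\hat m)$ during the whole clock interval $[N/2,N]$, and (R3) gives absorption.

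For (iii), while \eqref{dict} holds, each $f$ in the definition of $\GG(w)$ equals $x_1$ outside a set of probability $2e^{-Q^2/2}$. So $dX/d\tau$ is within $\eta=3e^{-Q^2/4}$ of $(1,0,\dots,0)$, and \eqref{adm} persists. As $|X_j|\leq X_1$, the left side of \eqref{dict} has derivative at least
\[
qX_1^{q-1}\bigl[(1-M^{-1})(1-\eta)-(1+Q)\eta\bigr],
\]
which is positive for large $Q$. Thus \eqref{dict} persists too. Take $Q$ so large that $\eta\leq\alpha_0/2$ for the type $(1)$. Then $X$ enters the cone $\KK(\alpha_0)$ of this type within a bounded clock time, and we conclude as in (ii).
\end{proof}

\section{The parallel dynamics}\label{S4}

Here $q\geq2$. Order the patterns by decreasing $|G_\mu|$ and, for even $p$, make all $G_\mu$ non-negative. In either case $v_k=G^{q^k}$ is non-negative for $k\geq1$, and we write $G_j$ for $|G_j|$ below. All convergence statements about $G$ are in probability.

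\subsection{Proof of Theorem \ref{thm:pd}}

Write $u\approx_\rho v$ if there is $\lambda>0$ such that $|\lambda u-v|_r\leq\rho|v|_r$ for \emph{all} $2\leq r\leq\infty$. By the binomial formula and H\"older's inequality, this implies $u^q\approx_{\rho'}v^q$ with $1+\rho'=(1+\rho)^q$. We show that $m(\sigma(K))\approx_{o(1)}v_K$.

\smallskip\noindent\textbf{First step.}
For $w=v_1/|v_1|$ we have $\kappa\asymp M^{-1/2}$, $|v_1|\asymp\sqrt M$ and $|w|_\infty^2\leq M^{-0.9}$ with high probability. Take $L=M^{0.8}$ in Corollary \ref{cor:F}. The integral there is at most
\[
\int_c^M\exp\Bigl(-\frac14\sum_\mu\sin^2(tG_\mu^q)\Bigr)\frac{dt}t.
\]
This has exponentially small mean, because $\inf_{t\geq c}\E\sin^2(tZ^q)>0$ for a standard Gaussian $Z$. As $|w|_r\geq M^{-1/2}$, we obtain $|m(\sigma(1))-\sqrt{2/\pi}\,w|_r\leq\mathfrak e_1|w|_r$ with $\mathfrak e_1=M^{-0.2}$.

\smallskip\noindent\textbf{General step.}
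Put $Y(b)=\sum_j(G_j/G_1)^b$. For $k\geq2$ and $b=q^k$, let
\[
\mathfrak e_k=\Bigl(\frac{Y(4b)}{Y(2b)}\,\ln(2Y(2b))\Bigr)^{1/2}.
\]
Suppose $m(\sigma(k-1))\approx_{\rho_{k-1}}v_{k-1}$ with $(1+\rho_{k-1})^q\leq3/2$, and let $w$ be the unit vector along $m(\sigma(k-1))^q$. By the Cauchy--Schwarz inequality,
\[
|w|_\infty^2\asymp\frac1{Y(2b)},\qquad|w|_\infty^2\leq\frac\kappa{|w|_\infty}\asymp\frac{Y(3b)}{Y(2b)}\leq\Bigl(\frac{Y(4b)}{Y(2b)}\Bigr)^{1/2}.
\]
Since $\kappa\geq M^{-1/2}\geq\delta$, Lemma \ref{lem:step} and Corollary \ref{cor:F} with $L=1/\kappa$ give $|m(\sigma(k))-\sqrt{2/\pi}\,w|_r\leq C\mathfrak e_k|w|_r$ for all $r$. We can thus take $1+\rho_k=(1+\rho_{k-1})^q+C\mathfrak e_k$. If $\mathfrak e_k$ is small we also get $|m(\sigma(k))|_\infty\geq1/M$, as the next step requires. Therefore
\begin{equation}\label{rhoK}
\ln(1+\rho_K)\leq C\sum_{k\leq K}q^{K-k}\mathfrak e_k\leq C\sum_{k\leq K}\ell q^{-k}\mathfrak e_k,
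\end{equation}
provided that the right side, which depends only on $G$, is small.

\smallskip\noindent\textbf{Summing the errors.}
The term $k=1$ tends to zero. We have $(4b-1)!!\leq4^b((2b-1)!!)^2$. So Chebyshev's inequality shows that, with high probability, $\sum_jG_j^{2b}$ is within a factor $2$ of $M(2b-1)!!$ for all integers $b\leq\ell/4$. Also $G_1^2\geq\ell$. For $4\leq b\leq\ell/8$ this gives
\[
Y(4b)/Y(2b)\leq4(4b/\ell)^b\leq C\ell^{-4}.
\]
As $Y\leq M$, the corresponding terms of \eqref{rhoK} add up to $O(\ell^{-1/2})$.

Boundedly many terms remain, with $b=q^{K-i}>\ell/8$ and $b/(2\ell)\to\beta'=\beta q^{-i}\leq\frac12$. By \eqref{Ej} and the bounds on $h'$,
\begin{equation}\label{dom}
\Bigl(\frac{G_j}{G_1}\Bigr)^b\leq\Bigl(\frac{\Gamma_1}{\Gamma_j}\Bigr)^{b/(G_1^2+G_1)}\ \text{ for all }j,\qquad
\Bigl(\frac{G_j}{G_1}\Bigr)^b\to\Bigl(\frac{\Gamma_1}{\Gamma_j}\Bigr)^{\beta'}\ \text{ for fixed }j.
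\end{equation}
Since $2\beta'\leq1$, Fatou's lemma gives $Y(2b)\to\infty$. Moreover $(G_j/G_1)^{2b}\leq C_\Gamma j^{-1/10}$ for a finite random $C_\Gamma$. Splitting the sum $Y(4b)$ at $j=\sqrt{Y(2b)}$ gives $Y(4b)/Y(2b)\leq(1+C_\Gamma)Y(2b)^{-1/20}$. So these terms tend to zero too, and $\rho_K\to0$.

Finally $2q\beta>1$. By \eqref{dom} and dominated convergence, $v_K/|v_K|_\infty$ tends to $((\Gamma_1/\Gamma_j)^\beta)_j$ in the $2q$-norm. The same then holds for $m(\sigma(K))/|m(\sigma(K))|_\infty$, and for its decreasing rearrangement.\qed

\subsection{Proof of Theorem \ref{thm:par}}

For $\beta>1/(2q)$, the sequence $(\Gamma_j^{-\beta})_j$ lies in the cone $\KK(\alpha_0/2)$, taken in the space of sequences, with positive probability. Indeed, the series $\sum_{j>n}(\Gamma_j-\Gamma_n)^{-2q\beta}$ is finite and independent of $\Gamma_1,\dots,\Gamma_n$. Require it to be at most its median. Require also that each ratio $\Gamma_j/(\eta\hat m_j^{-1/\beta})$, $j\leq n$, be close to $1$, where $\eta$ is small.

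Let $S_M$ be the set of all $G$ that force absorption at a mixed memory of type $\hat m$, for every $N\geq M^4$. Every sequence of values of $M$ has a subsequence along which $q^K/(2\ell)$ converges to some $\beta\in(\frac1{2q},\frac12]$, for suitable $K$. To see this, choose $K$ so that the ratio lies in this interval, extract a limit, and increase $K$ by one if the limit is $\frac1{2q}$. Along such a subsequence, the preceding proof and Lemma \ref{lem:cap}(i) give $\liminf\P(G\in S_M)>0$. Hence no subsequence of $\P(G\in S_M)$ tends to zero, and $\P(G\in S_M)\geq2c$ for some $c>0$ and all large $M$. By \eqref{replica} and Markov's inequality,
\[
\limsup\P(v(\hat m)<c)\leq\Bigl(\frac{1-2c}{1-c}\Bigr)^J
\]
for every $J$. Let $J\to\infty$.\qed

\section{A three-dimensional flow}\label{S5}

From now on $q\geq1$. Set
\[
\nu=2,\quad\psi(t,y)=\frac{\sin ty-ty\cos ty}{ty^3}\quad(q=1);\qquad
\nu=q-1,\quad\psi(t,y)=\frac{\sin ty}{ty}\quad(q\geq2).
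\]
Let $B=\frac2\pi\int_0^\infty\psi(t,0)e^{-t^2/2}dt>0$. As functions of $y^2$, both $\psi(t,y)$ and $\cos ty$ are bounded and Lipschitz, with constants at most $C(1+t^4)$. Let
\[
H(y)=\frac2\pi\int_0^\infty\frac{\sin ty}te^{-t^2/2}dt,\qquad\text{so that}\qquad H'(y)=\sqrt{2/\pi}\,e^{-y^2/2}.
\]
In Section \ref{S6}, the three leading overlaps will feel all the others as a Gaussian field. They will then follow $\dot a=V(a)$, where, for $a\in\R^3$,
\begin{align}
V_j(a)&=\Ex[x_jH(a^q\cdot x)]-\1_{q=1}\bar A(a)a_j,\qquad\bar A(a)=\Ex H'(a^q\cdot x),\label{V1}\\
&=a_j^{\nu+1}\bar b_j(a),\qquad\bar b_j(a)=\frac2\pi\int_0^\infty\psi(t,a_j^q)\prod_{i\neq j}\cos(ta_i^q)\,e^{-t^2/2}dt.\label{V2}
\end{align}
The chamber $\mathcal C=\{a_1\geq a_2\geq a_3\geq0,\ a_1>0\}$ is invariant, and $\frac d{ds}|a|\leq1$. Since $\bar b_j(0)=B$, there is $\theta_1\in(0,1)$ such that $\bar b_1\geq B/2$ on $\mathcal C\cap\{a_1\leq\theta_1\}$. In particular $a_1(s)\geq\min(a_1(0),\theta_1)$.

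\begin{lemma}\label{lem:flow}
There are disjoint relatively open invariant sets $U_1,U_3\subset\mathcal C$ whose union has full Lebesgue measure, such that $a(s)/s\to(1,0,0)$ on $U_1$ and $a(s)/s\to(\frac12,\frac12,\frac12)$ on $U_3$. The diagonal lies in $U_3$.
\end{lemma}

Call $(a_2^{-\nu}-a_1^{-\nu},a_3^{-\nu}-a_1^{-\nu})$ the \emph{gap vector} of $a$.

\begin{lemma}\label{lem:B}
There are disjoint open sets $\BB_1,\BB_3\subset\mathcal W$ whose union has full measure, with $\BB_3\neq\emptyset$ and the following property. Let $n\in\{1,3\}$, let $\FF\subset\BB_n$ be compact, and let $C_0>0$. For all small $\theta$, the points with $a_1=\theta$ and gap vector within $C_0\theta$ of $\FF$ form a compact subset of $U_n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
Put $w=a^q$ and $y=w_1-w_2-w_3$. On $\mathcal C$ we have $\min_x|w\cdot x|=|y|$. The function $\sign(w\cdot x)$ is $x_1$ if $y>0$, and the majority if $y<0$. Let $\hat m$ be $(1,0,0)$ or $(\frac12,\frac12,\frac12)$ accordingly. Then $|\Ex[x_jH(w\cdot x)]-\hat m_j|\leq e^{-y^2/2}$. For large $Q_0$ define
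\[
\TT=\{a\in\mathcal C:\ |y|>Q_0,\ a_1^{q-1}e^{-y^2/2}<1/Q_0\}.
\]
On $\TT$ we have $a_1\geq1$, and $\dot y$ is within $\frac14$ of $q(a_1^{q-1}\hat m_1-a_2^{q-1}\hat m_2-a_3^{q-1}\hat m_3)$. If $y>0$, this quantity is at least $1$. If $y<0$, then $w_3\geq1$, and concavity gives
\[
a_1^{q-1}\leq(w_2+w_3)^{1-1/q}\leq a_2^{q-1}+(1-1/q)a_3^{q-1},
\]
so the quantity is at most $-\frac12$. Thus $|y|$ grows at rate at least $\frac14$ on $\TT$, and the logarithmic derivative of $a_1^{q-1}e^{-y^2/2}$ is at most $q-Q_0/4<0$. So $\TT$ is forward invariant, and $\dot a\to\hat m$ on it. Let $U_1$ and $U_3$ consist of the orbits that enter $\TT\cap\{y>0\}$ and $\TT\cap\{y<0\}$ respectively.

Let $\FF\subset\mathcal C$ be a compact set of points whose orbits never enter $\TT$. Since $\bar A\geq H'(y)/4$, we have $\bar Aa_1^{q-1}\geq c_\FF>0$ along these forward orbits. If $q\geq2$, then $\operatorname{div}V=q\bar A\sum_ja_j^{q-1}\geq c_\FF$. If $q=1$, then $\frac d{ds}|a|\leq1-c_\FF|a|$, so the orbits remain in a compact subset of $\mathcal C$. On that set
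\[
\operatorname{div}V=-a\cdot\nabla\bar A=\Ex[(a\cdot x)^2H'(a\cdot x)]
\]
has a positive minimum. In both cases the flow multiplies the volume of $\FF$ by a factor exponential in $s$, while the image stays in a ball of radius $O(1+s)$. Hence $\FF$ is null.

For the last claim it suffices to show that $V_1(r,r,r)>0$ for all $r>0$. This is clear for $q\geq2$. For $q=1$, the function $4V_1(r,r,r)=H(3r)+H(r)-rH'(3r)-3rH'(r)$ vanishes at $0$ and has derivative
\[
H'(r)\bigl[(2+9r^2)e^{-4r^2}-2+3r^2\bigr].
\]
The bracket is positive if $r^2\geq\frac23$. It is also positive for $z=r^2\in(0,\frac23)$, because $\frac d{dz}\ln\frac{2+9z}{2-3z}=\frac{24}{(2+9z)(2-3z)}\geq\frac92>4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:B}]
While $a_1\leq\theta_1$, use $z=a_1^{-\nu}$ as time. By \eqref{V2}, the gap vector $\Delta\in\overline{\mathcal W}$ solves $d\Delta_j/dz=(\bar b_j-\bar b_1)/\bar b_1$ for $j=2,3$. The right side vanishes at $\Delta=0$. It is a Lipschitz function of the variables $a_j^{2q}=(z+\Delta_j)^{-2q/\nu}$, and $2q/\nu\geq1$. So its Lipschitz constant in $\Delta$ is $O(z^{-2})$, which is integrable.

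Let $P_\theta$ send the gap vector at $a_1=\theta$ to the gap vector at $a_1=\theta_1$. By Gronwall's lemma the maps $P_\theta$ are uniformly bi-Lipschitz, and $|P_{\theta'}(\Delta)-P_\theta(\Delta)|\leq C\theta|\Delta|$ for $\theta'<\theta$. They therefore converge, as $\theta\to0$, to a bi-Lipschitz map $P$ with $P(0)=0$.

Let $\BB_n$ be the set of $\Delta\in\mathcal W$ for which the point with $a_1=\theta_1$ and gap vector $P(\Delta)$ lies in $U_n$. The complement of $U_1\cup U_3$ is invariant and null, so it meets the transversal $\{a_1=\theta_1\}$ in a set of zero area. As $P^{-1}$ is Lipschitz, $\BB_1\cup\BB_3$ has full measure. Since $P(0)=0$ and $U_3$ contains the diagonal, $\BB_3$ contains all small $\Delta\in\mathcal W$. The last property follows from the locally uniform convergence of $P_\theta$.
\end{proof}

\section{The sequential dynamics}\label{S6}

\subsection{The initial condition}

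For even $p$ make all $G_\mu$ non-negative. For all $p$, order the patterns so that $G_1\geq G_2\geq\cdots$. Define
\[
\zeta=\bigl((2q-1)!!\,M\bigr)^{-1/(2q)},\qquad\Delta_j=(\zeta G_j)^{-\nu}-(\zeta G_1)^{-\nu},\qquad\eps=\frac{\zeta^\nu(2\ell)^{1+\nu/2}}\nu,
\]
where $\Delta_j$ is used only when $G_j\geq1$. The ratio $\eps^2/\lambda_p(M)$ depends only on $p$, and $\eps/\ell\geq1/M$. We call $G$ \emph{good} if the following hold.
\begin{itemize}
\item[(G1)] $G_{31}\geq\sqrt{1.9\ell}$, $|G|_\infty\leq\sqrt{8\ell}$, and at most $M^{1/4}$ entries exceed $0.9\sqrt{1.9\ell}$.
\item[(G2)] $|\zeta^{2q}\sum_jG_j^{2q}-1|\leq M^{-1/4}$ and $\sum_jG_j^{2q+2}\leq CM$.
\item[(G3)] $\Delta_2\geq\eps/\ell$, $\Delta_4\geq\eps^{-1/4}$ and $G_1-G_{31}\geq M^{-0.1}$.
\item[(G4)] For every dyadic $\gamma\in[M^{-1.95},\frac1{16}]$, each of the intervals $[1,2]$ and $[4,5]$ contains at least $c\min(M,M^2\gamma)$ disjoint pairs of entries whose difference lies in $[\gamma,3\gamma]$. We call these the \emph{$\gamma$-pairs}.
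\end{itemize}

\begin{lemma}\label{lem:G}
The vector $G$ is good with probability $1-o(\eps^2)$. The measure $\eps^{-2}\P(G\text{ good},\,(\Delta_2,\Delta_3)\in\cdot\,)$ converges vaguely on $\R^2$ to twice the Lebesgue measure on $\mathcal W$. For $\Delta_*\geq1$,
\begin{equation}\label{cusp}
\P(G\text{ good},\ \Delta_3\geq\Delta_*,\ \Delta_2\leq\Delta_3^{-2})\leq C\eps^2/\Delta_*.
\end{equation}
\end{lemma}

\begin{proof}
By Gaussian and binomial tail bounds, and by Markov's inequality with a high moment, (G1) and (G2) fail with probability $O(M^{-3})$.

For (G4), let $\gamma'=\min(\gamma,1/M)$. Place in the interval $c/\gamma'$ disjoint couples of cells of length $\gamma'$, the second cell of each couple being the translate of the first by $2\gamma$. Use only a Poisson number, of mean $M/2$, of the unordered entries. This number exceeds $M$ with exponentially small probability. Independently for each couple, both cells are occupied with probability at least $c(M\gamma')^2$. By Chernoff's bound, (G4) fails with probability at most $C\ell\exp(-cM^{0.05})$.

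By the mean value theorem, $E_j/\Delta_j=\zeta^\nu y^{\nu+1}h'(y)/\nu$ for some $y\in[G_j,G_1]$. On (G1) we thus have $E_j\asymp\eps\Delta_j$ and $E_j\leq C\sqrt\ell\,(G_1-G_j)$ for $j\leq31$. By Section \ref{S2.2}, the probability that (G1) holds and (G3) fails is at most
\[
C\eps^2/\ell+C\eps^{9/4}+C\ell^{15}M^{-3}=o(\eps^2).
\]
The left side of \eqref{cusp} is at most $C\int_{c\eps\Delta_*}^\infty\eps^3y^{-2}dy$. Finally, $E_j=(1+o(1))\eps\Delta_j$ for $j=2,3$ when $E_3=O(\eps)$ and $G_3^2=(2+o(1))\ell$. The vague convergence follows from the density of $(E_2,E_3)$ and its independence of $G_3$.
\end{proof}

\subsection{The rescaled equation}

Until Section \ref{S6.5} we work on $\Omega$ and assume that $G$ is good. Let $A(w)=\frac2\pi\int_0^\ell\phi(t)\,dt$. Define a scale $R$, a time $s$ and rescaled variables by
\[
R(0)=\frac1{\zeta\sqrt N},\qquad\frac{dR}{d\tau}=\1_{q=1}A(X/R),\qquad ds=\frac{d\tau}R,\qquad u=\frac XR,\qquad w=u^q.
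\]
Dots denote derivatives in $s$. We only consider $s\leq s_{\max}=\zeta^{-\nu}\ell^{-\nu/3}\leq M$. As $|\dot R/R|\leq\ell$, the change of variables is well defined in this range, and $\tau\leq e^{N/4}$. We have $u(0)=\zeta G$ and $\dot u=m(T\sigma)-\1_{q=1}Au$. Equivalently,
\begin{equation}\label{ode}
\dot u_\mu=u_\mu^{\nu+1}b_\mu+e_\mu,\qquad b_\mu=\frac2\pi\int_0^\ell\psi(t,w_\mu)\prod_{j\neq\mu}\cos(tw_j)\,dt,
\end{equation}
where $e=m(T\sigma)-\frac2\pi\int_0^\ell\Phi(t)\,dt/t$. Condition \eqref{adm} becomes $|u|_\infty\geq\omega/M$, where $\omega=(\tau+N^{-1/2})/R$ solves
\begin{equation}\label{omega}
\dot\omega=1-\1_{q=1}A\omega,\qquad\omega(0)=\zeta.
\end{equation}
Put $\EE(s)=\int_0^s|e|$. Say that the trajectory is \emph{controlled} on $[0,s]$ if, throughout this interval,
\[
|u|_\infty\geq\omega/M,\qquad|w|\leq M,\qquad\EE\leq\zeta M^{-1.88},\qquad u_\mu\in[\zeta/2,6\zeta]\ \text{ whenever }G_\mu\in[1,5].
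\]

We record some consequences of control. By Lemmas \ref{lem:F} and \ref{lem:step},
\begin{equation}\label{e}
|e|\leq M^{-5}+C\sqrt\ell\,\Bigl(\frac\ell L+\int_\ell^Le^{-D/4}\frac{dt}t\Bigr),\qquad2\ell\leq L\leq M^4.
\end{equation}
By (G4), at least $cM$ of the $w_\mu$ are of order $M^{-1/2}$. So $D(t)\geq ct^2$ for $t\leq\ell$, and therefore
\begin{equation}\label{b1}
|b_\mu|\leq C,\qquad|b_\mu-b_j|\leq C|w_\mu^2-w_j^2|.
\end{equation}
Let $\theta_0$ be a small constant, and fix $\theta\leq\theta_0$. The constants in $O(\theta)$ will not depend on $\theta$. By \eqref{prod}, at any time at which
\begin{equation}\label{early}
|u|_\infty\leq2\theta\qquad\text{and}\qquad\bigl||w|^2-1\bigr|\leq\theta,
\end{equation}
we have
\begin{equation}\label{b2}
b_\mu=B(1+O(\theta))\ \text{ for all }\mu,\qquad A\geq1/2.
\end{equation}
Finally put $z_\mu=u_\mu^{-\nu}$. If $u_\mu,u_j\in[\zeta/2,1]$, then \eqref{ode} and \eqref{b1} give
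\begin{equation}\label{z}
\begin{gathered}
\dot z_\mu=-\nu b_\mu+O(\zeta^{-\nu-1}|e_\mu|),\\
|\dot z_\mu-\dot z_j|\leq\frac{C|z_\mu-z_j|}{\min(z_\mu,z_j)^2}+C\zeta^{-\nu-1}(|e_\mu|+|e_j|).
\end{gathered}
\end{equation}

\subsection{Excluding resonances}

The error $e$ can be large only if $D(t)$ is small for some large $t$, that is, if $w$ is close to a lattice. The $\gamma$-pairs exclude this for $t\leq M^{2.4}$. In the classical model we also need to know that the trajectory spends little time near finer lattices.

\begin{lemma}\label{lem:one}
On an interval of control, $|e|\leq M^{-2.39}$. Moreover, if $|u_\mu(s_1)|\leq\zeta\ell^{1/4}$, then at all later times in the interval
\begin{equation}\label{slow}
u_\mu=u_\mu(s_1)+o\bigl(|u_\mu(s_1)|+\zeta\bigr).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:two}
Suppose that the trajectory is controlled and satisfies \eqref{early} on $[0,\bar s]$. Then $\EE(\bar s)\leq\frac12\zeta M^{-1.88}$ and $\zeta^{-\nu-1}\EE(\bar s)\leq M^{-1.1}$.
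\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:one}]
Estimate \eqref{slow} follows from \eqref{ode}, \eqref{b1} and Gronwall's lemma, since $(\zeta\ell^{1/4})^\nu s_{\max}\to0$ and $\EE=o(\zeta)$.

Let $\EE_\mu$ be the integral of $|e_\mu|$ over the interval. By Minkowski's inequality, $\sum_\mu\EE_\mu^2\leq\EE^2$. So at most $M^{0.06}$ indices have $\EE_\mu>\zeta M^{-1.91}$. Discard all pairs that contain such an index. For $\gamma\geq M^{-1.905}$, at least half of the $\gamma$-pairs remain. For a remaining pair $(\mu,j)$, the difference $|z_\mu-z_j|$ is initially of order $\zeta^{-\nu}\gamma$, and by \eqref{z} it changes by a factor $1+o(1)$. Hence, throughout the interval,
\begin{equation}\label{pairs}
|w_\mu-w_j|\asymp\gamma M^{-1/2}.
\end{equation}
Given $t\leq M^{2.4}$, choose $\gamma\asymp\min(1,\sqrt M/t)$ so small that $t|w_\mu-w_j|\leq1$ for the remaining $\gamma$-pairs. Sum the inequality $\sin^2(t(w_\mu-w_j))\leq2\sin^2(tw_\mu)+2\sin^2(tw_j)$ over these pairs. This gives
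\begin{equation}\label{Dlow}
D(t)\geq c\min(t^2,M^{0.1}),\qquad t\leq M^{2.4}.
\end{equation}
Now use \eqref{e} with $L=M^{2.4}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:two}]
If $q\geq2$, then $\zeta^{-\nu-1}\asymp\sqrt M$. So $\EE\leq s_{\max}M^{-2.39}\leq C\zeta M^{-1.89}$, and both claims follow.

Let $q=1$, so that $\zeta=M^{-1/2}$ and $w=u$. It suffices to show that $\EE(\bar s)\leq M^{-2.6}$. For $M^{2.4}\leq L'\leq M^4$, let $\mathcal R$ be the set of $(t,s)\in[L',2L']\times[0,\bar s]$ such that $D(t)\leq\ell^2$ at time $s$. For two points $(t,s),(t',s')$ of $\mathcal R$ with $s\leq s'$, put $\eta_1=|t'-t|$ and $\eta_2=L'(s'-s)/M$. We claim that
\begin{equation}\label{sep}
\eta_1\leq M^{2.35}\ \text{ and }\ \eta_2\leq M^{1.3}\quad\Longrightarrow\quad\eta_1+\eta_2\leq C\ell.
\end{equation}

Consider a $\gamma$-pair that was not discarded in the previous proof. Put $d=u_\mu-u_j>0$ and $\varphi=t'd(s')-td(s)$. Since both points lie in $\mathcal R$, we have $\sum\sin^2\varphi\leq8\ell^2$ over any family of disjoint pairs. By \eqref{ode}, \eqref{b1}, \eqref{b2} and Lemma \ref{lem:one},
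\begin{equation}\label{ddot}
\dot d=B(1+O(\theta))(u_\mu^2+u_\mu u_j+u_j^2)\,d+O(M^{-2.39}).
\end{equation}

Suppose first that $\eta_1\geq M^{1.35}$. By \eqref{pairs} we can choose $\gamma\asymp\sqrt M/\eta_1$ so that $c\leq\eta_1d(s)\leq1$. By \eqref{ddot},
\[
t'|d(s')-d(s)|\leq C\eta_2(\eta_1^{-1}+M^{-1.39})=o(1).
\]
Hence $\sum\sin^2\varphi\geq cM^{0.1}$, a contradiction.

So $\eta_1+\eta_2\leq2M^{1.35}$. Choose $\gamma\asymp\min(1,\sqrt M/(\eta_1+\eta_2))$, with a small implicit constant. Then $d/M\geq cM^{-2.35}$, and the last term of \eqref{ddot} is negligible. Using \eqref{slow} and $s'-s=o(M)$, we obtain
\[
\frac\varphi{d(s)}=t'-t+\frac{3Bt'(s'-s)}M\,y,
\]
where $y\in[\frac12,5]$ for the pairs in $[1,2]$, and $y\in[14,27]$ for those in $[4,5]$. These two ranges are separated. So, for at least one of the two intervals, all its pairs satisfy $c\,d(s)(\eta_1+\eta_2)\leq|\varphi|\leq1$. There are at least $cM$ of them. Hence $8\ell^2\geq c\min((\eta_1+\eta_2)^2,M)$, which proves \eqref{sep}.

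Cover $[L',2L']\times[0,M]$ by $CL'^2M^{-3.65}$ rectangles with sides $M^{2.35}$ and $M^{2.3}/L'$. By \eqref{sep}, each meets $\mathcal R$ in a set of area at most $C\ell^2M/L'$. So the area of $\mathcal R$ is at most $CL'\ell^2M^{-2.65}$. Integrate \eqref{e} in time with $L=M^4$. Use \eqref{Dlow} for $t\leq M^{2.4}$, and the area bound on each of the $O(\ell)$ dyadic ranges above. The result is $\EE(\bar s)\leq C\ell^4M^{-2.65}$.
\end{proof}

\subsection{The race between the leading overlaps}

Write $a=(u_1,u_2,u_3)$.

\begin{proposition}\label{prop:race}
Fix $\theta\leq\theta_0$ and $\Lambda>0$.
\begin{itemize}
\item[(i)] The coordinate $u_1$ reaches $\theta$ at a time $s_\theta\leq s_{\max}/2$. At this time $z_j-z_1=(1+O(\theta))\Delta_j$ for $j=2,3$.
\item[(ii)] The trajectory is controlled on $[0,s_\theta+\Lambda\ell]$. On $[s_\theta,s_\theta+\Lambda\ell]$, the entries of $a$ are at least $\zeta/2$, we have $\theta/2\leq|a|_\infty\leq M^{o(1)}$ and $\omega\leq M^{2/3}$, and
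\begin{gather}
\sum_{j\geq4}w_j^2=1+o(1),\qquad\max_{j\geq4}|u_j|\leq M^{-c},\label{cloud}\\
\int_0^\ell\Bigl|\prod_{j\geq4}\cos(tw_j)-e^{-t^2/2}\Bigr|dt=o(1).\label{L1}
\end{gather}
\end{itemize}
\end{proposition}

\begin{lemma}\label{lem:tie}
There is a constant $\Delta_0$ such that the trajectory is absorbed at $\xi^1$ whenever $\Delta_3\geq\Delta_0$ and $\Delta_2\geq\Delta_3^{-2}$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:race}]
Let $[0,\bar s]\subset[0,s_{\max}]$ be the largest interval on which the trajectory is controlled, \eqref{early} holds, and $u_1\leq\theta$. We show that every one of these constraints except the last holds strictly at $\bar s$.

For the constraints on $\EE$ and on the entries with $G_\mu\in[1,5]$, this follows from Lemma \ref{lem:two} and \eqref{slow}. By \eqref{omega} and \eqref{b2}, $\omega\leq2$ if $q=1$, and $\omega\leq\sqrt M$ otherwise. So $\omega/M<\zeta/2\leq|u|_\infty$. Also $|w|\leq2$.

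If $G_j\geq1$, then \eqref{b2} gives $\dot u_j\geq-|e_j|$, so $u_j\geq\zeta/2$. By \eqref{z} and Lemma \ref{lem:two}, $z_1$ decreases at rate at least $\nu B/2$, up to a total error $O(M^{-1.1})$. Hence $\bar s\leq Cz_1(0)\leq s_{\max}/2$ and $\int_0^{\bar s}z_1^{-2}\leq C\theta$. Apply Gronwall's lemma to the second line of \eqref{z}, and use $\Delta_j\geq1/M$. For all $j\geq2$ with $G_j\geq1$, this gives
\begin{equation}\label{gaps}
z_j-z_1=(1+O(\theta))\Delta_j+O(M^{-1.1})=(1+O(\theta))\Delta_j\qquad\text{on }[0,\bar s].
\end{equation}
In particular $u_j\leq u_1$ and $z_j\geq\frac12\Delta_j\geq\frac12z_j(0)(1-G_j/G_1)$.

We now check \eqref{cloud} on $[0,\bar s]$ by splitting the indices $j\geq4$ into four groups.
\begin{itemize}
\item Those with $|G_j|\leq\ell^{1/4}$ contribute $1+o(1)$, by \eqref{slow} and (G2).
\item If $\ell^{1/4}<G_j\leq0.9G_1$, then $|u_j|\leq C\zeta|G_j|$ by \eqref{gaps}. The same bound holds if $G_j<-\ell^{1/4}$. Indeed $q$ is then even, so $\dot u_j\geq-|e_j|$, while \eqref{slow} prevents $u_j$ from passing from $0$ to $\zeta$. By (G2) this group contributes $o(1)$.
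\item If $G_j>0.9G_1$ and $j\geq31$, then (G1), (G3) and $2q/\nu\leq4$ give $w_j^2\leq M^{-0.59}$. There are at most $M^{1/4}$ such indices.
\item If $4\leq j\leq30$, then $z_j\geq\frac12\eps^{-1/4}$.
\end{itemize}
This proves \eqref{cloud}. It follows that $|u|_\infty\leq\theta$ and $||w|^2-1|\leq3\theta^2+o(1)$, so \eqref{early} is strict too. Therefore $u_1(\bar s)=\theta$, and (i) holds.

For (ii), continue from $s_\theta$ for a time at most $\Lambda\ell$, as long as the trajectory is controlled. By Lemma \ref{lem:one}, $\EE$ increases by $o(\zeta M^{-1.88})$. By \eqref{ode} and \eqref{b1}, $u_j=(1+o(1))u_j(s_\theta)+o(\zeta)$ for $j\geq4$. So \eqref{cloud} persists, with a smaller $c$, and \eqref{prod} gives \eqref{L1}. Hence $A=\bar A(a)+o(1)\geq-o(1)$. Together with \eqref{omega} and $|m_j(T\sigma)|\leq1$, this gives $\omega\leq M^{2/3}$ and $|a|\leq M^{o(1)}$. By \eqref{slow}, no entry of $a$ can fall from $\zeta$ to $\zeta/2$. When $|a|_\infty\in[\theta/2,\theta]$, estimate \eqref{b2} applies and the largest entry increases, so $|a|_\infty\geq\theta/2$. All the constraints that define control are thus strict, and control lasts for the whole time $\Lambda\ell$.
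\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tie}]
Take $\theta=\theta_0$ and put $d=u_1-u_2$. We have $\Phi_1-\Phi_2=\sin(t(w_1-w_2))\prod_{j\geq3}\cos(tw_j)$. So, by \eqref{L1}, on $[s_\theta,s_\theta+\Lambda\ell]$,
\begin{multline*}
\dot d=H(w_1-w_2)-\1_{q=1}\frac d2\bigl(H'(d)+H'(u_1+u_2)\bigr)\\
+\bigl(O(w_3^2)+o(1)\bigr)(w_1-w_2)+O(M^{-2.39}).
\end{multline*}
Suppose that $0<w_1-w_2\leq2Q+1$ and $u_1\geq\theta/2$. Then the first line of the right side is at least $c(w_1-w_2)$. For $q\geq2$ this is clear. For $q=1$, note that $u_1+u_2\geq\max(d,\theta/2)$ and
\[
H(d)/d\geq H'(d)\geq H'(\max(d,\theta/2)).
\]
These two inequalities are never both equalities on the compact interval $[0,2Q+1]$.

Also $w_1-w_2\geq(\theta/2)^{q-1}d$. So there are constants $c'>0$ and $c''\in(0,\theta/2)$, independent of $\Lambda$, such that $\dot d\geq c'd$ as long as $d\geq M^{-2}$, $u_3\leq c''$ and $w_1-w_2\leq2Q+1$. Initially $d(s_\theta)\geq c\min(1,\Delta_2)\geq c/M$. Unless $u_3$ reaches $c''$ first, $w_1-w_2$ therefore reaches $2Q+1$ within a time
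\[
C\bigl(1+\ln_+(1/\Delta_2)\bigr)\leq C'\min(\ell,\ln\Delta_3).
\]
Take $\Lambda=C'$. By \eqref{z} and Lemma \ref{lem:one}, $\dot z_3\geq-C$, while $z_3(s_\theta)\geq\Delta_3/2$. So $u_3$ stays below $c''$ during this time if $\Delta_0$ is large. When $w_1-w_2=2Q+1$, we have $|(w_j)_{j\geq3}|\leq2$ and $w_1<M$. Thus \eqref{dict} holds, and Lemma \ref{lem:cap}(iii) applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:seq}}\label{S6.5}

Let $n\in\{1,3\}$ and let $\FF_n\subset\BB_n$ be compact. We claim that a good $G$ with $(\Delta_2,\Delta_3)\in\FF_n$ forces absorption at the majority of the first $n$ patterns.

Fix $\theta$ small. By Proposition \ref{prop:race}(i) and Lemma \ref{lem:B}, $a(s_\theta)$ lies in a compact subset of $U_n$ that does not depend on $M$. By \eqref{L1} and Lemma \ref{lem:one}, after $s_\theta$ we have $\dot a=V(a)+o(1)$, uniformly while $a$ is bounded. By Lemma \ref{lem:flow}, Gronwall's lemma and compactness, there is a time $s'\geq4/\alpha_0$, bounded independently of $M$, such that
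\[
|a(s_\theta+s')/s'-\hat m|\leq\alpha_0/2,
\]
where $\hat m$ is $(1,0,0)$ or $(\frac12,\frac12,\frac12)$. By \eqref{cloud}, the other coordinates of $u$ have $2q$-norm at most $2$. So $u\in\KK(\alpha_0)$ at this time, and Lemma \ref{lem:cap}(ii) proves the claim.

By (R1) and (G3), pattern $1$ is also first in the ranking by overlap with $\sigma(0)$. When $\Delta_3$ is bounded, patterns $1,2,3$ are the first three in that ranking.

Now fix $\Delta_*\geq\Delta_0$. Choose the sets $\FF_n$ to be finite unions of closed squares inside $\mathcal W\cap\{y'\leq\Delta_*\}$ that together cover this triangle up to an area $1/\Delta_*$. Write $|\cdot|$ for area. By the claim and Lemmas \ref{lem:G} and \ref{lem:tie}, there is a set $S_3$ that forces the majority of the first three patterns, and a set $S_1$ that forces the first pattern, with
\[
\P(G\in S_3)\geq(2|\FF_3|-o(1))\eps^2,\qquad\P(G\notin S_1)\leq(2|\FF_3|+C/\Delta_*+o(1))\eps^2.
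\]
Since $1/N=o(\eps^4)$, \eqref{replica} with $J=1$ and $J=2$ gives
\begin{equation}\label{final}
\liminf\E\frac{v_3}{\eps^2}\geq2|\FF_3|,\qquad\limsup\E\Bigl(\frac{v_{\rm fail}}{\eps^2}\Bigr)^2\leq\bigl(2|\FF_3|+C/\Delta_*\bigr)^2.
\end{equation}
On (R2), a majority of three patterns is not a pattern, so $v_3\leq v_{\rm fail}$. As $\Delta_*\to\infty$, we have $|\FF_3|\to|\BB_3|>0$. Comparing the first bound for large $\Delta_*$ with the second for one fixed $\Delta_*$ shows that $|\BB_3|<\infty$.

Let $\Delta_*\to\infty$ in \eqref{final}. Then $v_{\rm fail}/\eps^2\to2|\BB_3|$ in $L^2$, and $\E|v_{\rm fail}-v_3|=o(\eps^2)$. This proves the theorem, with
\begin{equation}\label{cp}
c_2=8|\BB_3|,\qquad c_p=\frac{2^{p+1}\,|\BB_3|}{(p-2)^2\,((2p-3)!!)^{(p-2)/(p-1)}}\quad(p\geq3),
\end{equation}
where $\BB_3$ is the region of Lemma \ref{lem:B} for the degree in question.\qed

\end{document}
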